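# A Jury Theorem for Averaging Cost Vectors in Ensemble Inverse Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simplest way to combine decisions in inverse linear optimization: impute a cost vector from each decision separately and average the results. This rule has been set aside because the individual vectors can cancel. We show that the cancellation removes their bias exactly. On every polytope, the expected average points along the true cost vector, provided that each expert weakly prefers the cheaper of two decisions with the same minimum constraint slack. The experts may differ arbitrarily in skill, their noise laws may be unknown, and their decisions may be infeasible. Up to weighting, no other single-point rule has this property. In dimension $n$, if independent experts beat chance by $\gamma$ on average, then $O(n^2\log(1/\delta)/(\gamma^2\varepsilon^2))$ of them determine the cost direction to accuracy $\varepsilon$ with probability $1-\delta$. For fixed $\gamma$, this is minimax optimal among all estimators. In contrast, the standard ensemble models can converge to the negative of the true cost vector.

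## 1. Introduction

Decision data often come from several people or algorithms working on one problem. Inverse optimization turns such data into an estimate of the objective, which can then be optimized to obtain a consensus decision. Babier et al. (2021) develop this idea for a linear program with a fixed feasible set. They fit one cost vector to all decisions by minimizing an absolute duality gap, a relative duality gap, or a distance in the decision space.

Their motivation is the random forest, which fits simple models separately and averages them. The same recipe is available here, because the inverse problem for one feasible decision has a closed-form solution: the normal of the nearest constraint (Chan et al. 2019). Babier et al. reject this recipe, and their Example 1 gives two decisions whose imputed cost vectors average to zero.

In this paper, we ask what the average estimates and how many experts it needs.

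### 1.1. Motivating example

Let the feasible set be $[-1,1]^2$, and suppose that experts choose uniformly among the decisions whose cost is below some aspiration level. Each imputed vector is one of $\pm e_1,\pm e_2$, so for a generic cost every one of them is wrong. The acceptable decisions, however, form a polygon whose sides are parts of the facets and one level set of the true cost. The length-weighted normals of a polygon sum to zero. The facet normals therefore add up to a multiple of the true cost vector. Applying this observation to every inner parallel copy of the feasible set shows that the average has no directional bias.

### 1.2. Contributions

Our contributions are as follows.

1. We prove that the average is unbiased in direction for a nonparametric class of heterogeneous experts (Theorem 1). Up to weighting, the nearest-constraint rule is the only rule with this property (Theorem 2).
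2. We give an instance in which every expert is in the best $(4/5)^n$ fraction of the feasible set, yet the absolute duality gap and decision space models return the negative of the true cost (Proposition 1).
3. We bound the expected length of the average in terms of how often the experts beat chance. The bound is attained on every polytope (Theorem 3). It yields a Condorcet-type jury theorem whose constants do not depend on the polytope or its number of constraints (Theorem 4).
4. We show that the resulting sample size is optimal in $n$, $\varepsilon$ and $\delta$ among all estimators (Theorem 5). Among unbiased averaging rules, its dependence on $\gamma$ is optimal as well (Proposition 2).

Proofs are collected in the Electronic Companion.

## 2. Background on generalized inverse linear optimization

Let $n\ge2$. The forward problem is
$$\mathbf{FO}(c):\quad \min\{c^\top x \mid x\in P\},\qquad P=\{x\in\mathbb R^n\mid a_i^\top x\ge b_i,\ i=1,\dots,m\}.$$
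We assume that $P$ is bounded and full-dimensional and that no constraint is redundant. For $x\in\mathbb R^n$, define the *margin* and the *single-point cost vector* by
$$d(x)=\min_i\,(a_i^\top x-b_i),\qquad \hat c(x)=a_{i(x)},$$
where $i(x)$ attains the minimum. Thus $\hat c=\nabla d$ almost everywhere. Both depend on how the rows are scaled, and two scalings are of particular interest.

- **Absolute scaling:** $\|a_i\|_N=1$ for all $i$, where $\|\cdot\|_N$ is a chosen norm.
- **Relative scaling:** the origin is interior to $P$ and $b_i=-1$ for all $i$.

For $x\in P$, these give the optimal value and, up to normalization, an optimal cost vector of the single-point absolute and relative duality gap models, respectively (Chan et al. 2019). For $x\notin P$ we keep the same formula, which selects the most violated constraint.

Given decisions $X_1,\dots,X_Q$, the absolute duality gap and Euclidean decision space models of Babier et al. (2021) are
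$$\mathbf{GIO}_{\rm A}:\ \min\sum_q|c^\top X_q-b^\top y|,\qquad 
\mathbf{GIO}_2:\ \min\Big\{\sum_q\|X_q-x_q\|_2 \Bigm| x_q\in P,\ c^\top x_q=b^\top y\Big\}.$$
Both are subject to $A^\top y=c$, $y\ge0$ and $\|c\|_N=1$. We study instead the *average*
$$\bar c=\frac1Q\sum_{q=1}^Q\hat c(X_q),$$
which takes one matrix-vector product per decision.

## 3. Averaging cost vectors over an ensemble of experts

### 3.1. A model of experts

Let $c^\circ\ne0$ be the true cost vector. For $s<\bar d:=\max d$, the set $P_s=\{x\mid d(x)\ge s\}$ is a full-dimensional polytope. Let $\mu_s$ be the measure on $\partial P_s$ that equals surface area divided by $\|a_i\|_2$ on the facet with normal $a_i$. By the coarea formula, $dx=d\mu_s\,ds$. So $\mu_s$ is the uniform measure on the decisions of margin $s$.

**Definition 1.** A random decision $X$ is an *expert for $c^\circ$* if $d(X)<\bar d$ almost surely and, given $d(X)=s$, it has a density $f_s(c^{\circ\top}x)$ with respect to $\mu_s$, where $f_s$ is nonincreasing.

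The law of the margin is unrestricted. An expert may stay well inside $P$, work on its boundary, or violate constraints. Any Lebesgue density $h(c^{\circ\top}x,d(x))$ with $h$ nonincreasing in its first argument defines an expert.

We call an expert *margin-blind* if its density is $f(c^{\circ\top}x)\mathbf 1_P(x)$ with $f$ nonincreasing. Such an expert satisfies Definition 1 under every row scaling. Examples are the *satisficer*, who is uniform on $P\cap\{c^{\circ\top}x\le t\}$, and the *logit expert*, whose density on $P$ is proportional to $e^{-c^{\circ\top}x}$. The experts in an ensemble share the direction of $c^\circ$ and need have nothing else in common.

### 3.2. Unbiasedness and uniqueness

**Theorem 1.** *Under any row scaling, every expert $X$ for $c^\circ$ satisfies $\mathbb E\,\hat c(X)=\theta c^\circ$ for some $\theta\ge0$. The same holds conditionally on $d(X)$.*

We call $\theta$ the expert's *signal*. A careless expert shortens the expected average but cannot rotate it. We next ask whether another single-point rule could be used in place of $\hat c$.

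**Theorem 2.** *Let $\varphi:P\to\mathbb R^n$ be integrable. Call $\varphi$ unbiased for a class of experts if $\mathbb E\varphi(X)\in\mathbb Rc^\circ$ for every $c^\circ\neq0$ and every expert $X$ for $c^\circ$ in the class.*

1. *$\varphi$ is unbiased for logit experts if and only if $\varphi=\nabla g$ on $P$ for some $g\in W^{1,1}(\mathbb R^n)$ that vanishes outside $P$. In that case, $\mathbb E\varphi(X)=\mathbb E[g(X)]\,c^\circ$ for the logit expert $X$.*
2. *A bounded $\varphi$ is unbiased for all experts with a Lebesgue density on $P$ if and only if $\varphi(x)=w(d(x))\,\hat c(x)$ almost everywhere, for some bounded measurable $w$.*
3. *Under absolute scaling, suppose that $\varphi$ is as in Statement 1 and $\|\varphi\|_N\le1$. Then for every logit expert, $\mathbb E g(X)\le\mathbb E d(X)=\theta$, with equality only if $\varphi=\hat c$ almost everywhere.*

The closed form of Chan et al. (2019) was derived to minimize the error of one decision. Theorem 2 shows that it is also forced by the requirement that averages be unbiased, and that it has the largest signal among normalized unbiased rules.

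### 3.3. Comparison with the ensemble models and the literature

For feasible data, each of the three models of Babier et al. (2021) has an optimal cost vector among the $m$ constraint normals. Such a solution cannot approach a generic $c^\circ$, and the error can be as large as possible.

**Proposition 1.** *Let $P=\{(z,h)\in\mathbb R^{n-1}\times\mathbb R\mid \|z\|_\infty/2\le h\le1\}$ and $c^\circ=e_n$, and use absolute scaling with $\|\cdot\|_N=\|\cdot\|_2$. Let the experts be independent and uniform on $P\cap\{h\le4/5\}$.*

1. *Each $\hat c(X_q)$ is within $27^\circ$ of $c^\circ$ with probability at least $1-(3/4)^n$.*
2. *Almost surely, $\bar c$ converges to a positive multiple of $c^\circ$.*
3. *Almost surely, for all large $Q$, the unique optimal cost vector of both $\mathbf{GIO}_{\rm A}$ and $\mathbf{GIO}_2$ is $-c^\circ$.*

In this instance, re-solving the forward problem with either ensemble estimate returns a worst feasible decision. The duality gap models see feasible data only through their centroid. The next example shows that this summary does not determine the cost.

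**Example 1.** Let $P=[0,1]^2$. For $c^\circ=(1,2)$, take the satisficer on $\{x_1+2x_2\le1\}$. For $c^\circ=(2,7)$, take the expert who is uniform on $P\cap\{8x_1+28x_2\le7\}$ with probability $4/5$ and uniform on $P$ otherwise. Both have mean $(1/3,1/6)$.

Aswani et al. (2018) prove consistency for noisy optimal decisions under an identifiability condition that relies on variation in the forward instance. Babier et al. explain why it fails for a fixed linear program. Ahmadi et al. (2026) treat a fixed instance with centered noise around one optimal decision. They recover that decision and its cone of compatible costs, and observe that the cost itself is not identified in their model. In our model the noise is shaped by the objective, an idea that goes back to Troutt (1995), and this identifies the direction of $c^\circ$.

The closest technical antecedent is truncated score matching (Liu et al. 2022), which fits a parametric density using the distance to the boundary as a weight. For the logit model and Euclidean scaling, that estimator reduces to $\sum_q\hat c(X_q)/\sum_qd(X_q)$. The logit case of Theorem 1 is thus an instance of their integration by parts. They also use the fact that the distance is the largest 1-Lipschitz function vanishing on the boundary, which we use in Statement 3 of Theorem 2.

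Estimating a direction without knowing the link function is familiar from single-index regression (Stoker 1986). Statement 1 of Theorem 2 is a version of the fact, known in vector tomography, that longitudinal transforms annihilate exactly the gradients (Sharafutdinov 1994). To our knowledge, Theorem 1 for unknown and margin-dependent noise, the uniqueness in Statement 2, and the bounds of Section 4 are new.

## 4. Measuring the number of experts required

Unbiasedness is useful only if the signal is not too small relative to the individual vectors. In this section we use relative scaling unless stated otherwise.

### 4.1. Edge and signal

Let $U$ be uniform on $P$. Let $F$ and $p$ be the distribution function and the density of $c^{\circ\top}U$, where $p$ is continuous on the interior of its support. We measure competence by how much more often than chance an expert does at least as well as the origin.

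**Definition 2.** The *edge* of an expert $X$ is $\gamma=\Pr(c^{\circ\top}X\le0)-F(0)$.

**Theorem 3.** *Every expert has $\gamma\ge0$ and*
$$\theta\ \ge\ \frac{p(0)}{n\,F(0)\,(1-F(0))}\;\gamma. \tag{1}$$
*For every $P$ and every $c^\circ$, equality holds for the satisficer on $P\cap\{c^{\circ\top}x\le0\}$.*

### 4.2. A jury theorem

From now on, the origin is the centroid of $P$. The edge then measures how often an expert beats the average feasible decision. Let $\Sigma$ be the covariance matrix of $U$, and let $\|c\|_\Sigma=(c^\top\Sigma c)^{1/2}$ be the standard deviation of $c^\top U$.

For $0<\varepsilon<1$, an estimate is *$\varepsilon$-accurate* if some positive multiple $c'$ of it satisfies $\|c'-c^\circ\|_\Sigma\le\varepsilon\|c^\circ\|_\Sigma$. Equivalently, the estimated and true objectives have correlation at least $\sqrt{1-\varepsilon^2}$ over $P$. This criterion does not depend on the choice of units or coordinates.

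**Theorem 4.** *Let $X_1,\dots,X_Q$ be independent experts for $c^\circ$ whose edges average at least $\gamma>0$, and let $0<\delta<1$. If*
$$Q\ \ge\ \frac{4n^2}{\gamma^2\varepsilon^2}\Big(1+\sqrt{2\ln(1/\delta)}\Big)^2, \tag{2}$$
*then $\bar c$ is $\varepsilon$-accurate with probability at least $1-\delta$.*

As in Condorcet's theorem, the experts need only be better than chance on average. The estimator uses neither $\Sigma$ nor any information about the experts. Its guarantee carries over to the consensus decision.

**Corollary 1.** *If $\bar c$ is $\varepsilon$-accurate, every optimal solution of $\mathbf{FO}(\bar c)$ is within $2(n+1)\varepsilon\|c^\circ\|_\Sigma$ of optimal for $\mathbf{FO}(c^\circ)$. If $\mathbf{FO}(c^\circ)$ has a unique solution and $\varepsilon$ is small enough, the two solutions coincide.*

For margin-blind experts, the centroid need not be known exactly.

**Corollary 2.** *Suppose that the experts are margin-blind and that $\bar c$ is computed after multiplying each row $i$ by $w_i>0$. Then Theorem 4 holds with the right side of (2) multiplied by $\kappa^2$, where*
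$$\kappa=\frac{\max_i w_i\|a_i\|_\Sigma}{\min_i w_i}.$$
*Relative scaling about any point $o$ with $o^\top\Sigma^{-1}o\le1/4$ has $\kappa\le3$. Absolute scaling with $\|\cdot\|_N=\|\cdot\|_\Sigma$ has $\kappa\le1$.*

### 4.3. Lower bounds

The cost vector has only $n$ entries, so one might expect a joint fit to need only about $n$ experts. In the worst case it cannot improve on averaging.

**Theorem 5.** *Let $n\ge3$, $0<\varepsilon\le1/100$, $0<\delta<1/4$ and $0<\gamma\le1/3$. There is a polytope in $\mathbb R^n$ with $O(n)$ facets for which the following holds. If an estimator is $\varepsilon$-accurate with probability at least $1-\delta$ for every $c^\circ$ and every ensemble of $Q$ independent margin-blind experts with average edge at least $\gamma$, then*
$$\lceil3\gamma Q\rceil\ \ge\ 10^{-5}\,\frac{n^2}{\varepsilon^2}\,\ln\frac1{4\delta}.$$
*This remains true if the estimator is told the function $f$ of each expert.*

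For fixed $\gamma\le1/3$ and small $\varepsilon$ and $\delta$, Theorems 4 and 5 determine the minimax number of experts as
$$\Theta\big(n^2\varepsilon^{-2}\log(1/\delta)\big).$$
The lower bound concerns the cost direction in the worst case over polytopes, and joint methods may do better on a particular polytope. Within the class of unbiased averaging rules, the full factor $n^2/\gamma^2$ is already necessary on the cube.

**Proposition 2.** *Let $P=[-1,1]^n$ and $c^\circ=\beta e_1$ with $0<\beta\le1$. Let $X_1,\dots,X_Q$ be independent logit experts, and let $\gamma$ be their edge. Suppose that $\varphi$ is unbiased for logit experts and that $\mathbb E\varphi(X_1)=\theta_\varphi c^\circ\ne0$. Then $\bar\varphi=Q^{-1}\sum_q\varphi(X_q)$ satisfies*
$$\mathbb E\,\frac{\|\bar\varphi/\theta_\varphi-c^\circ\|_\Sigma^2}{\|c^\circ\|_\Sigma^2}\ \ge\ \frac{n(n+1)}{50\,\gamma^2Q}.$$

## 5. Conclusion

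Each single-point estimate is a constraint normal and is usually far from the true cost. For experts who prefer cheaper decisions, these errors cancel in expectation on every polytope. The average is therefore consistent without a parametric noise model, and for a fixed edge it uses the minimax number of experts.

Two limitations remain. Definition 1 does not cover experts who return exact vertex solutions of perturbed problems. Also, for unrestricted estimators and $\gamma\to0$, our bounds leave a gap between $\gamma^{-1}$ and $\gamma^{-2}$.

## References

Ahmadi F, Ganjkhanloo F, Ghobadi K (2026) Pooled inverse optimization: Learning the unique optimal decision from repeated observations. arXiv:2603.17033.

Aswani A, Shen ZJM, Siddiq A (2018) Inverse optimization with noisy data. *Oper. Res.* 66(3):870–892.

Babier A, Chan TCY, Lee T, Mahmood R, Terekhov D (2021) An ensemble learning framework for model fitting and evaluation in inverse linear optimization. *INFORMS J. Optim.* 3(2):119–138. arXiv:1804.04576.

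Chan TCY, Lee T, Terekhov D (2019) Inverse optimization: Closed-form solutions, geometry, and goodness of fit. *Management Sci.* 65(3):1115–1135.

Grünbaum B (1960) Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10:1257–1261.

Kannan R, Lovász L, Simonovits M (1995) Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* 13:541–559.

Liu S, Kanamori T, Williams DJ (2022) Estimating density models with truncation boundaries using score matching. *J. Mach. Learn. Res.* 23. arXiv:1910.03834.

McDiarmid C (1989) On the method of bounded differences. *Surveys in Combinatorics*, 148–188.

Prinari F, Zagati AC (2023) On the sharp Makai inequality. arXiv:2307.06086.

Sharafutdinov VA (1994) *Integral Geometry of Tensor Fields* (VSP).

Stoker TM (1986) Consistent estimation of scaled coefficients. *Econometrica* 54(6):1461–1481.

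Troutt MD (1995) A maximum decisional efficiency estimation principle. *Management Sci.* 41(1):76–82.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

---

# Electronic Companion

## EC.1. Proofs of Statements

We use two facts about a convex body $P\subset\mathbb R^n$ with centroid $0$ and covariance matrix $\Sigma$.

- **(G)** Every half-space containing $0$ contains at least a fraction $1/e$ of the volume of $P$ (Grünbaum 1960).
- **(K)** The ellipsoid $\mathcal E=\{x\mid x^\top\Sigma^{-1}x\le1\}$ satisfies $\mathcal E\subseteq P\subseteq(n+1)\mathcal E$ (Kannan et al. 1995, Theorem 4.1).

**Proof of Theorem 1.** Condition on $d(X)=s$ and write $f_s(\tau)=\int_0^\infty\mathbf 1[f_s(\tau)>\lambda]\,d\lambda$. Since $f_s$ is nonincreasing, the conditional law is a mixture of normalized restrictions of $\mu_s$ to sets $\{c^{\circ\top}x\le t\}$ or $\{c^{\circ\top}x<t\}$, with $t\le\infty$.

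Call such a restriction a *threshold expert* if $t$ lies strictly between the minimum and maximum of $c^{\circ\top}x$ on $P_s$. In this case the open and closed half-spaces give the same law. Call the normalization of $\mu_s$ itself an *indifferent expert*. Two other cases can occur: the closed half-space at the minimum and the open half-space at the maximum. Each is a limit of threshold experts in total variation. Because $\hat c$ is bounded, it suffices to treat threshold and indifferent experts.

On $\partial P_s$, the vector measure $\hat c\,d\mu_s$ is the inward unit normal times surface area. The area-weighted unit normals of a polytope sum to zero (Minkowski's relation). Applied to $P_s$, this gives $\theta=0$ for the indifferent expert. Applied to $P_s\cap\{c^{\circ\top}x\le t\}$, it gives
$$\int_{\{c^{\circ\top}x\le t\}}\hat c\,d\mu_s=\operatorname{vol}_{n-1}\big(P_s\cap\{c^{\circ\top}x=t\}\big)\,\frac{c^\circ}{\|c^\circ\|_2}. \tag{EC.1}$$
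The right side is a positive multiple of $c^\circ$. ∎

**Proof of Theorem 2.**

1. Extend $\varphi$ by zero. The function $\Phi(c)=\int\varphi(x)e^{-c^\top x}dx$ is entire. Unbiasedness gives $c_j\Phi_k(c)=c_k\Phi_j(c)$ for all real $c$, and hence for all complex $c$. At purely imaginary $c$, this says that the Fourier transform of the distribution $\partial_j\varphi_k-\partial_k\varphi_j$ vanishes. By the Poincaré lemma, $\varphi=\nabla g$ on $\mathbb R^n$ for some $g\in W^{1,1}_{\rm loc}$. Since $n\ge2$, the complement of $P$ is connected. Thus $g$ is constant there, and we subtract this constant.

   Conversely, for any such $g$, integration by parts gives $\int\nabla g\,e^{-c^\top x}dx=c\int g\,e^{-c^\top x}dx$.

2. Sufficiency follows from the conditional form of Theorem 1.

   For necessity, fix $0\le s<\bar d$. A density proportional to $e^{-c^{\circ\top}x}\mathbf 1[d(x)\ge s]$ defines an expert, so Statement 1 applies to the polytope $P_s$. It gives a function $g_s$ that vanishes outside $P_s$ and has gradient $\varphi$ on $P_s$. This function is Lipschitz because $\varphi$ is bounded. Now $g_0-g_s$ is constant on $P_s$, and $g_s=0$ on $\partial P_s$. Hence $g_0$ takes a constant value $W(s)$ on $\partial P_s=\{d=s\}$.

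   Consider a segment from $\partial P$ that ends at its first point with $d=\bar d$. Along it, $d$ is concave, piecewise linear and strictly increasing, so it has a Lipschitz inverse. Therefore $W$ is Lipschitz. Differentiating $g_0=W(d)$ on each region where $d$ is affine gives $\varphi=W'(d)\,\hat c$ almost everywhere.

3. The function $g$ is 1-Lipschitz in the norm dual to $\|\cdot\|_N$ and vanishes off the interior of $P$. For $x\in P$, the margin $d(x)$ is the distance in this dual norm to the nearest constraint hyperplane. Hence $g\le d$ on $P$. Statement 1 with $g=d\,\mathbf 1_P$ gives $\theta=\mathbb Ed(X)$. The logit density is positive on $P$, so equality forces $g=d$. ∎

**Proof of Proposition 1.** The top facet has normal $-e_n$ and slack $1-h$. The side facets have slacks $(2/\sqrt5)(h\pm z_j/2)$, and their normals make the angle $\arctan(1/2)<27^\circ$ with $e_n$.

1. Since $h\le4/5$, the top facet can be nearest only if $h-\|z\|_\infty/2\ge1/5$. This part of the support is a copy of the support scaled by $3/4$, so it has probability $(3/4)^n$.

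2. Given a margin $s<1/5$, which has positive probability, the expert is a threshold expert. So $\theta>0$ by (EC.1), and the strong law of large numbers applies.

3. The mean decision is $(0,\bar h)$ with $\bar h=4n/(5(n+1))\ge8/15$. Its top slack is at most $7/15$, and each side slack is at least $16/(15\sqrt5)>7/15$. Let $\ell_i$ be the slack of constraint $i$ at the centroid of the data. Almost surely, for all large $Q$, the top facet is the unique minimizer of $\ell_i$.

   In $\mathbf{GIO}_{\rm A}$, the objective equals $Q\sum_iy_i\ell_i$ because the data are feasible. Also $\sum_iy_i\ge\|A^\top y\|_2=1$. The unique optimum therefore puts unit weight on the top facet.

   In $\mathbf{GIO}_2$, if $y_i>0$ then complementary slackness places every $x_q$ on facet $i$, so the objective is at least $Q\ell_i$. For the top facet this bound is attained, because the vertical projections of the data are feasible. Hence every optimal $y$ is supported on the top facet. ∎

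**Proof of Theorem 3.** Both $\theta$ and $\gamma$ are linear in the law of $X$ and continuous in total variation. By the proof of Theorem 1, it suffices to treat threshold and indifferent experts. Under relative scaling, $P_s=(1-s)P$. Both $\hat c(x)$ and the sign of $c^{\circ\top}x$ are invariant under dilation, so we may take $s=0$.

Let $v=\operatorname{vol}(P)$. The section of $P$ at level $t$ has area $v\|c^\circ\|_2\,p(t)$, and facet $i$ is at distance $1/\|a_i\|_2$ from the origin. The divergence theorem for the field $x$ on $P\cap\{c^{\circ\top}x\le t\}$ gives
$$\mu_0\{c^{\circ\top}x\le t\}=v\,\big(nF(t)-tp(t)\big).$$
In particular, $\mu_0\{c^{\circ\top}x\le0\}=nvF(0)$, and the total mass of $\mu_0$ is $nv$. The indifferent expert therefore has $\gamma=\theta=0$.

For a threshold expert, (EC.1) gives
$$\theta=\frac{p(t)}{nF(t)-tp(t)}.$$
If $t\le0$, then $\gamma=1-F(0)$. If $t>0$, then $\gamma=nF(0)/(nF(t)-tp(t))-F(0)$. Hence
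$$\frac\gamma\theta=\begin{cases}(1-F(0))\,\Big(\dfrac{nF(t)}{p(t)}-t\Big),&t\le0,\\[2ex] F(0)\,\Big(\dfrac{n(1-F(t))}{p(t)}+t\Big),&t>0.\end{cases} \tag{EC.2}$$
Both expressions are positive.

By the Brunn–Minkowski inequality, $\Psi=F^{1/n}$ is concave on the support of $p$. Note that $nF/p=\Psi/\Psi'$. For $t<t'$ in the interior of the support, concavity gives $\Psi(t')\ge\Psi(t)+\Psi'(t')(t'-t)$ and $0<\Psi'(t')\le\Psi'(t)$. Therefore
$$\frac{\Psi(t')}{\Psi'(t')}\ \ge\ \frac{\Psi(t)}{\Psi'(t)}+t'-t,$$
so $nF(t)/p(t)-t$ is nondecreasing. The same argument for $-c^\circ$ shows that $n(1-F(t))/p(t)+t$ is nonincreasing.

Both lines of (EC.2) are thus at most their common value at $t=0$, which is $nF(0)(1-F(0))/p(0)$. This proves (1). The satisficer on $P\cap\{c^{\circ\top}x\le0\}$ is a mixture of threshold experts with $t=0$, so it attains equality. ∎

**Proof of Theorem 4.** Rescale so that $\|c^\circ\|_\Sigma=1$. Then $S=c^{\circ\top}U$ has mean $0$ and variance $1$.

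We first bound the constant in (1). The density $p$ is log-concave, hence unimodal, so $p\le p(0)$ on at least one of the two half-lines ending at $0$. Call this half-line $H$, and let $\pi=\Pr(S\in H)$. Then
$$\frac{\pi^2}{2p(0)}\ \le\ \mathbb E\big[|S|\,\mathbf 1_{S\in H}\big]=\big|\operatorname{Cov}(S,\mathbf 1_{S\in H})\big|\ \le\ \sqrt{\pi(1-\pi)}.$$
The first inequality holds because, among densities on $H$ bounded by $p(0)$ with mass $\pi$, the first moment is smallest when the mass is packed next to $0$. Since $\pi\ge1/e$ by (G),
$$\frac{p(0)}{F(0)(1-F(0))}=\frac{p(0)}{\pi(1-\pi)}\ \ge\ \frac{\sqrt\pi}{2(1-\pi)^{3/2}}\ \ge\ \frac12.$$
Theorems 1 and 3 now give $\mathbb E\bar c=\bar\theta c^\circ$ with $\bar\theta\ge\gamma/(2n)$.

We next bound the noise. By (K), $a_i^\top x\ge-1$ on $\mathcal E$, so $\|a_i\|_\Sigma\le1$. Independence gives $\mathbb E\|\bar c-\mathbb E\bar c\|_\Sigma\le Q^{-1/2}$. Changing one decision changes this norm by at most $2/Q$. By the bounded differences inequality (McDiarmid 1989), with probability at least $1-\delta$,
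$$\|\bar c-\bar\theta c^\circ\|_\Sigma\ \le\ \frac{1+\sqrt{2\ln(1/\delta)}}{\sqrt Q}.$$
Under (2), the right side is at most $\varepsilon\gamma/(2n)\le\varepsilon\bar\theta$. Hence $\|\bar c/\bar\theta-c^\circ\|_\Sigma\le\varepsilon$. ∎

**Proof of Corollary 1.** Let $c'$ be the positive multiple of $\bar c$ in the definition of accuracy. Let $\bar x$ and $x^\circ$ solve $\mathbf{FO}(\bar c)$ and $\mathbf{FO}(c^\circ)$, respectively. Since $c'^\top(\bar x-x^\circ)\le0$, fact (K) gives
$$c^{\circ\top}(\bar x-x^\circ)\le(c^\circ-c')^\top(\bar x-x^\circ)\le2(n+1)\,\varepsilon\|c^\circ\|_\Sigma.$$
The second claim holds because the costs for which a given vertex is the unique solution form an open set. ∎

**Proof of Corollary 2.** A margin-blind expert is a mixture of satisficers. Under any row scaling, $d$ is Lipschitz, vanishes on $\partial P$ and has gradient $\hat c$. The divergence theorem gives
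$$\int_{P\cap\{c^{\circ\top}x\le t\}}\hat c\,dx=\frac{c^\circ}{\|c^\circ\|_2}\int_{P\cap\{c^{\circ\top}x=t\}}d(x)\,d\!\operatorname{vol}_{n-1}(x).$$
The new margin is at least $\min_iw_i$ times the old margin on $P$, so the same inequality holds for the signals. The new single-point vectors have $\Sigma$-norm at most $\max_iw_i\|a_i\|_\Sigma$. Repeating the proof of Theorem 4 with these two bounds gives the first claim.

For relative scaling about $o$, we have $w_i=1/(1+a_i^\top o)$ and $|a_i^\top o|\le1/2$. Thus $w_i\in[2/3,2]$ and $\kappa\le3$. For absolute scaling with $\|\cdot\|_\Sigma$, we have $w_i=1/\|a_i\|_\Sigma\ge1$, so $\kappa\le1$. ∎

**Proof of Theorem 5.** Let $k=n-2$, and write $x=(u,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^k$. Define
$$P=\{x\mid u\le1,\ \ |z|\le1,\ \ \|y\|_\infty\le1+u,\ \ |z|+\|y\|_\infty\le5u\}.$$
This polytope has $O(n)$ facets. Translating its centroid to the origin does not affect the argument, so we keep these coordinates. The idea is that $z$ varies widely over the bulk of $P$ but very little near the vertex $0$, where the informative experts will be.

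*Step 1: the covariance.* By the sign symmetries in $z$ and $y$, the matrix $\Sigma$ is diagonal. Let $\sigma_u^2$ and $\sigma_z^2$ be its first two entries.

The slices of $P$ at $u\in[0,1]$ increase with $u$. Their volume is at most $2^{k+1}(1+u)^k$, with equality for $u\ge1/2$, where the last constraint is implied by the others. Therefore
$$\sigma_u^2\le\mathbb E(1-u)^2\le\frac{\int_{-1}^1(1-u)^2(1+u)^k\,du}{\int_{1/2}^1(1+u)^k\,du}=\frac{8}{n(n+1)\big(1-(3/4)^{k+1}\big)}\le\frac{19}{n^2}.$$
At least half of the volume has $u\ge1/2$, and there $z$ is uniform on $[-1,1]$. Hence $\sigma_z^2\ge1/6$, and $\sigma_z/\sigma_u\ge n/11$.

*Step 2: two separated costs.* Let $\eta=22\varepsilon/n$ and $c^\pm=(1,\pm\eta,0)$. Our assumptions give $50\eta^2\le1/2$, and in particular $5\eta<1$.

In the inner product defined by $\Sigma$, the angle between $c^+$ and $c^-$ is $2\alpha$, where $\tan\alpha=\eta\sigma_z/\sigma_u\ge2\varepsilon$. Thus $\alpha>\arcsin\varepsilon$. An $\varepsilon$-accurate estimate makes an angle of at most $\arcsin\varepsilon$ with its target. So no estimate is $\varepsilon$-accurate for both costs.

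*Step 3: two similar experts.* Let $Z_\beta(c)=\int_Pe^{-\beta c^\top x}dx$, and let $\nu_\pm$ have density $e^{-\beta (c^\pm)^\top x}/Z_\beta(c^\pm)$ on $P$. Their Hellinger affinity is
$$\int\sqrt{d\nu_+\,d\nu_-}=\frac{Z_\beta(e_1)}{\sqrt{Z_\beta(c^+)Z_\beta(c^-)}}.$$
As $\beta\to\infty$, the sets $\beta P$ increase to the cone $K=\{|z|+\|y\|_\infty\le5u\}$, so $\beta^nZ_\beta(c)\to\int_Ke^{-c^\top x}dx$. For $|\zeta|<1/5$, integrating first over $u$ gives
$$\int_Ke^{-u-\zeta z}dx=\int_{\mathbb R^k} e^{-\|y\|_\infty/5}dy\int_{\mathbb R} e^{-|z|/5-\zeta z}dz=\frac{C_n}{1-25\zeta^2},$$
where $C_n$ does not depend on $\zeta$. The affinity therefore tends to $1-25\eta^2$.

On $P$ we have $(c^\pm)^\top x\ge(1-5\eta)u$, so the vertex $0$ is the unique optimum for both costs. Hence, as $\beta\to\infty$, each expert beats the centroid with probability tending to one. By (G), the limiting edges are at least $1/e>1/3$. Fix $\beta$ so large that both edges are at least $1/3$ and the affinity is at least $1-50\eta^2$.

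*Step 4: testing.* Let $M=\lceil3\gamma Q\rceil\le Q$. Under the hypothesis $c^\circ=c^\pm$, let the first $M$ experts have law $\nu_\pm$ and let the others be uniform on $P$. The average edge is at least $\gamma$, and each expert has the same function $f$ under both hypotheses.

By Step 2, the estimator yields a test whose two error probabilities are each at most $\delta$. By Le Cam's inequality (Tsybakov 2009, Section 2.4), the sum of the two errors is at least half the squared affinity of the joint laws. Affinity is multiplicative over independent observations, and $1-a\ge e^{-2a}$ for $0\le a\le1/2$. Thus
$$2\delta\ \ge\ \tfrac12(1-50\eta^2)^{2M}\ \ge\ \tfrac12e^{-200\eta^2M}.$$
Since $200\eta^2=96800\,\varepsilon^2/n^2$, the claim follows. ∎

**Proof of Proposition 2.** Write a logit decision as $X=(T,Y)$. Here $Y$ is uniform on $[-1,1]^{n-1}$ and independent of $T$. The edge is $\gamma=\tfrac12\tanh(\beta/2)\ge\beta/5$.

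By Theorem 2, $\varphi=\nabla g$ and $\theta_\varphi=\mathbb Eg(X)$. Let $\varphi_\perp=\nabla_yg$ denote the last $n-1$ components of $\varphi$. They have mean zero.

We integrate along the normals of the nearest facets, as in the proof of Makai's inequality (see Prinari and Zagati 2023). Define a field $V$ on $\mathbb R^{n-1}$ by
$$V_j(y)=\operatorname{sgn}(y_j)\Big(|y_j|-\max_{l\ne j}|y_l|\Big)_+,$$
where an empty maximum is $0$. This field is Lipschitz and has divergence $1$ almost everywhere. Since $g$ vanishes outside $P$, integration by parts in $y$ gives
$$\theta_\varphi=-\mathbb E\big[\varphi_\perp(X)^\top V(Y)\big].$$

The norm $\|V(Y)\|_2$ is the gap between the two largest of $n-1$ independent uniform variables on $[0,1]$, with the second largest taken as $0$ if $n=2$. It has the Beta$(1,n-1)$ law, so its second moment is $2/(n(n+1))$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\varphi_\perp(X)\|_2^2\ \ge\ \tfrac12\,n(n+1)\,\theta_\varphi^2.$$
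Finally, $\Sigma=I/3$. Keeping only the last $n-1$ coordinates of the error, the expectation in the statement is at least
$$\frac{\mathbb E\|\varphi_\perp(X)\|_2^2}{Q\,\theta_\varphi^2\,\beta^2}\ \ge\ \frac{n(n+1)}{2Q\beta^2}\ \ge\ \frac{n(n+1)}{50\,\gamma^2Q}.\qquad∎$$
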